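\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\mc}{\operatorname{mc}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{center}
{\Large\bf Exact likelihood in a class of network models with a noisy degree sequence: rapid mixing and worst-case hardness}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
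\end{center}

\begin{abstract}
When the degrees of a network with independent edges are released with independent noise, the likelihood is a sum over all graphs. We study the noise laws for which it can be computed. Suppose that each noise variable has a positive log-concave law whose logarithm has second differences at least $-\log R$; twice a difference of Poisson variables may be added to it. This covers Laplace, Gaussian and two-sided Hermite noise. We prove that the Gibbs sampler for the graph given the release has spectral gap at least $1/(3R^2m^3)$, where $m$ is the number of random edge indicators. The bound is uniform in the edge probabilities and the released values, and it yields a randomized polynomial-time approximation scheme for the likelihood. Conversely, for every fixed noise law that charges all integers and is not sub-Gamma, it is NP-hard to approximate the likelihood on $n$ vertices within a factor $e^{cn}$, for some $c>0$. This holds in the worst case over releases and edge probabilities, zeros allowed. In the same worst-case sense, the Hermite laws are the boundary of tractability among two-sided compound Poisson families with bounded jumps that include unit jumps.
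\end{abstract}

\section{Introduction}

A curator who holds a sensitive network often publishes only its degrees, after adding noise to obtain differential privacy \citep{DMNS}. The analyst knows the noise law, so the release has a well-defined likelihood. That likelihood sums over every graph that could have produced the release, and the literature has developed substitutes for it.

For the $\beta$-model with discrete Laplace noise, \citet{KS} project the release onto the graphical sequences and fit the model to the projection. \citet{LWLG} insert the release directly into the moment equations. They allow a general link and general sub-Gamma noise, use Hermite noise in their experiments, and propose heavier, sub-Weibull noise for future study. Minimax rates for the $\beta$-model are obtained by \citet{MN}. Without noise, the probability of a degree sequence is known asymptotically under restrictions on density or heterogeneity \citep{LW,IM}. None of these results evaluates the likelihood of a given release to a prescribed accuracy. A general approach to privatized data is to impute the confidential data by a Markov chain. \citet{JAGR} bound the acceptance probabilities of such a chain and prove its ergodicity, but they do not give a polynomial mixing time.

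In this paper, we show that the feasibility of exact likelihood calculations depends on the shape of the noise. There are three results.
\begin{enumerate}
\item For Laplace, Gaussian and Hermite noise, and for a general class containing them, the Gibbs sampler for the unobserved graph mixes in polynomial time. The likelihood can then be approximated to any relative accuracy. No condition is placed on the link, the vertex parameters or the sparsity.
\item Every noise law that charges all integers and is not sub-Gamma makes the likelihood NP-hard to approximate in the worst case. The tail condition of \citet{LWLG} is thus necessary for an algorithm that works for all edge probabilities, unless $\mathrm{NP}=\mathrm{RP}$.
\item A two-sided compound Poisson family with bounded jumps, including unit jumps, is tractable at every intensity when the largest jump is at most two. Otherwise it is NP-hard at all small intensities.
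\end{enumerate}

In approximate counting, our likelihood is called a Holant partition function. The canonical paths of \citet{JS} extend to windable vertex weights \citep{McQ}, which gives approximation schemes for $b$-matchings with $b\le7$ \citep{HLZ}. The closest work is that of \citet{CG}, who treat log-concave weights on graphs of bounded degree, with constants depending on the degree and the weights. In a network model all pairs may be linked, so that result gives no polynomial bound. We also recall, but could not consult, a 2026 announcement of degree-free bounds for log-concave weights on simple graphs, with constants depending on the edge activities. It may overlap with our log-concave case. Our bound is uniform in the activities, is polynomial in the curvature of the weights, and includes Hermite weights, which need not be log-concave.

We use the coupling of \citet{CG}, and the idea of deriving a Poincar\'e inequality by transporting one conditional law to another \citep{CFJ}. The new step is Lemma \ref{lem:transport}: splicing the two coupled graphs at a stopping time gives a law with bounded $\chi^2$-divergence from the target. The main step for hardness is Lemma \ref{lem:wells}, which builds a two-state spin from an arbitrary heavy tail. The boundary between jumps of size two and three parallels the one for general factors of graphs \citep{Cor}.

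Section 2 introduces the models and the noise. Section 3 states the main results, Section 4 gives applications, and Section 5 discusses their limits. The proofs are collected in the Appendix.

\textbf{Notation}: We write $\one_v$ for the $v$th unit vector of $\Z^n$, and $\mu g$ for the mean of $g$ under $\mu$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants.

\section{Null models and noisy degree sequences}

\subsection{Several models}

Let $a=(a_{ij})_{i<j}$ be the edge indicators of a simple undirected graph on $n$ vertices, with degrees $d_i(a)$. The indicators are independent, and $\pr(a_{ij}=1)=p_{ij}\in[0,1]$. Let $m\ge1$ be the number of pairs with $0<p_{ij}<1$.

The null models of \citet{LWLG} have $p_{ij}=\psi(\alpha_i+\alpha_j)$, with the three main examples
\[
\psi(x)=e^x,\qquad \psi(x)=\frac{e^x}{1+e^x},\qquad \psi(x)=1-\exp(-e^x).
\]
We allow arbitrary $p_{ij}$. This includes covariates, and also structural zeros, that is, pairs which cannot be linked.

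\subsection{The noisy sequence}

The release is $\tilde d_i=d_i+e_i$. The $e_i$ are independent of each other and of the graph, and $e_i$ has a mass function on $\Z$ or a density on $\R$, denoted by $f_i$.

\begin{definition}[Regular weights]
Let $R\ge1$. A bounded positive function $\varphi$ on $\Z$ or $\R$ is $R$-regular if, for all $x$,
\[
\varphi(x-1)\varphi(x+1)\le\varphi(x)^2\le R\,\varphi(x-1)\varphi(x+1).
\]
\end{definition}

\begin{assumption}\label{ass}
For each $i$, $e_i=\xi_i+2(N_i-N_i')$ with independent $\xi_i,N_i,N_i'$. The law of $\xi_i$ is $R$-regular, and $N_i,N_i'$ are Poisson with arbitrary means, possibly zero.
\end{assumption}

An edge contributes to two degrees. The release is therefore $\epsilon$-edge differentially private if
\begin{equation}\label{eq:dp}
|\log f_i(x+1)-\log f_i(x)|\le\epsilon/2\qquad\text{for all } i \text{ and } x.
\end{equation}

\begin{definition}[Two-sided compound Poisson noise]\label{def:cp}
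Let $(a_1,\dots,a_r)$ be a probability vector with $a_1,a_r>0$, and let $\Lambda>0$. Put $Y=\sum_{l\le r}lN_l$, where the $N_l$ are independent Poisson variables with means $\Lambda a_l$. The difference of two independent copies of $Y$ is two-sided compound Poisson of order $r$. Order one is the Skellam law, and order two is the two-sided Hermite law.
\end{definition}

\begin{lemma}[Examples]\label{lem:ex}
Assumption \ref{ass} holds in the following cases.
\begin{enumerate}
\item[(a)] Log-concave noise satisfying \eqref{eq:dp}, such as discrete or continuous Laplace noise, with $R=e^\epsilon$.
\item[(b)] Discrete or continuous Gaussian noise of scale $\sigma$, with $R=e^{1/\sigma^2}$.
\item[(c)] The law $f(k)\propto\exp(-\epsilon|k|^\theta/2)$ on $\Z$ for $1\le\theta\le2$, with $R=e^\epsilon$.
\item[(d)] Skellam and two-sided Hermite noise, with $R=\max\{2,(1+1/(\Lambda a_1))^2\}$.
\end{enumerate}
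\end{lemma}

When $a_1$ is small, Hermite noise is nearly concentrated on the even integers and is not log-concave.

\section{The exact likelihood and its computational properties}

For an observed release $\tilde d=z$, the likelihood and the conditional law of the graph are
\begin{equation}\label{eq:lik}
L(z)=\sum_a\pr(a)\prod_{i=1}^nf_i(z_i-d_i(a)),\qquad
\pi_z(a)=\frac{\pr(a)\prod_if_i(z_i-d_i(a))}{L(z)}.
\end{equation}
A step of the Gibbs sampler chooses one of the $m$ random pairs uniformly and redraws its indicator from $\pi_z$, given all the others. We denote the spectral gap of this chain by $\gap$.

\begin{theorem}[Rapid mixing]\label{thm:mix}
The following hold for all $n$, all $(p_{ij})$ and all $z$.
\begin{enumerate}
\item[(a)] Under Assumption \ref{ass},
\[
\gap\ge\frac1{3R^2m^3}.
\]
\item[(b)] If the $f_i$ are log-concave and satisfy \eqref{eq:dp} with $\epsilon<\log2$, then
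\[
\frac{(2-e^\epsilon)e^{-3\epsilon}}m\le\gap\le\frac1m.
\]
\end{enumerate}
\end{theorem}

The algorithms below take as input the $p_{ij}$ and the values $f_i(z_i-k)$ for $0\le k<n$, and we count arithmetic operations. Put
\[
T=\sum_{i=1}^n\log\frac{\max_{0\le k<n}f_i(z_i-k)}{\min_{0\le k<n}f_i(z_i-k)}.
\]
Under \eqref{eq:dp}, $T\le\epsilon n^2/2$. For each fixed law in Lemma \ref{lem:ex}, $T$ is bounded by a polynomial in $n$ and $\max_i|z_i|$.

\begin{theorem}[Sampling and likelihood]\label{thm:fpras}
Let Assumption \ref{ass} hold, and let $0<\delta<1$.
\begin{enumerate}
\item[(a)] Started at a mode of $\pr(a)$, the Gibbs sampler is within total variation distance $\delta$ of $\pi_z$ after $3R^2m^3\{m+T+\log(1/\delta)\}$ or more steps.
\item[(b)] A randomized algorithm, running in time polynomial in $n$, $R$, $T$ and $1/\delta$, returns $\widehat L$ such that $e^{-\delta}\le\widehat L/L(z)\le e^\delta$ with probability at least $3/4$.
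\end{enumerate}
\end{theorem}

For the converse, the noise law is fixed and common to all vertices.

\begin{definition}[Intractable noise]
A mass function $f$ on $\Z$ is intractable if, for some $c>0$, it is NP-hard to approximate $L(z)$ within a factor $e^{cn}$, even when the $p_{ij}$ and the $z_i$ range over a fixed finite set of rationals.
\end{definition}

\begin{theorem}[Heavy tails]\label{thm:hard}
Let $f$ be a mass function that is positive on all of $\Z$. If the interval
\[
\Big\{t\in\R:\ \sum_kf(k)e^{tk}<\infty\Big\}
\]
is not open, then $f$ is intractable. In particular, $f$ is intractable if it is not sub-Gamma after centering.
\end{theorem}

The last assertion follows because a law is sub-Gamma after centering exactly when $0$ is an interior point of this interval. No regularity of the tails is assumed.

\begin{theorem}[Compound Poisson noise]\label{thm:cp}
Fix $(a_1,\dots,a_r)$ as in Definition \ref{def:cp}. If $r\le2$, then Theorems \ref{thm:mix}(a) and \ref{thm:fpras} apply for every $\Lambda>0$. If $r\ge3$, the noise is intractable for every sufficiently small $\Lambda>0$.
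\end{theorem}

The hard instances have structural zeros. On the remaining pairs they can be written as $p_{ij}=\psi(\alpha_i+\alpha_j)$, for any of the three links. The proof of Theorem \ref{thm:fpras}(b) turns any sampler into a likelihood algorithm. Hence, unless $\mathrm{NP}=\mathrm{RP}$, no algorithm samples every $\pi_z$ for an intractable law with error $\delta$ in time polynomial in the input size and $1/\delta$.

\section{Applications}

\subsection{Sub-Weibull noise}

Lemma \ref{lem:ex}(c) and the theorems above locate the transition in this family exactly.

\begin{corollary}
Let $f(k)\propto\exp(-\epsilon|k|^\theta/2)$ on $\Z$, with any fixed $\epsilon>0$. If $1\le\theta\le2$, then $\gap\ge e^{-2\epsilon}/(3m^3)$ and Theorem \ref{thm:fpras} applies. If $0<\theta<1$, then $f$ is intractable.
\end{corollary}

The laws with $\theta<1$ satisfy \eqref{eq:dp}. Thus privacy, however strong, does not by itself make imputation of the graph feasible. Sub-Gamma tails do not suffice either, since Theorem \ref{thm:hard} applies to $f(k)\propto e^{-\epsilon|k|/2}(1+|k|)^{-2}$.

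Exponential dependence of the gap on $\epsilon$ is unavoidable. Take $\theta=1$, $p_{ij}=1/2$ on a four-cycle, and $z=(1,1,1,1)$. Every graph other than the two perfect matchings has at most $e^{-\epsilon}$ times their weight. Testing with the indicator of one matching gives $\gap\le2e^{-\epsilon}$.

\subsection{Likelihood inference}

Under Assumption \ref{ass}, Theorem \ref{thm:fpras} gives the likelihood ratio of any two parameter values at finite $n$, to any relative accuracy. It therefore gives the posterior for any prior supported on polynomially many values. For the null models with $0<p_{ij}<1$, differentiation of \eqref{eq:lik} yields
\[
\frac{\partial\log L}{\partial\alpha_i}=\sum_{j\ne i}\frac{\psi'(\alpha_i+\alpha_j)}{p_{ij}(1-p_{ij})}\{\pi_z(a_{ij}=1)-p_{ij}\},
\]
and the sampler estimates the probabilities on the right. For the logit link, the likelihood equations are $\E_\alpha(d\mid\tilde d=z)=\E_\alpha d$. The moment equations of \citet{LWLG} replace the left side by $z$.

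\subsection{Other releases}

The proof of Theorem \ref{thm:mix}(a) uses only that each independent bit changes the vector of counts by an integer vector of $\ell_1$-norm at most two. The same gap bound therefore holds for noisy in- and out-degrees, noisy margins of a binary table, and noisy win totals in paired comparisons.

The argument also counts $b$-matchings approximately, for every $b$ and every graph with $m$ edges. Use the $m$-regular vertex weight $m^{-(d_i-b)_+}$. An edge set of total excess $k$ becomes a $b$-matching after at most $k$ deletions. The total weight is thus at most $(1+1/m)^m\le e$ times the number of $b$-matchings, and their proportion can be estimated by sampling.

\section{Summary and discussion}

For Laplace, Gaussian and Hermite noise at any fixed level, the exact likelihood of a noisy degree sequence can be approximated in polynomial time in every model with independent edges. In the worst case this becomes NP-hard for all everywhere positive integer noise without sub-Gamma tails, and for compound Poisson noise of order at least three and small intensity.

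Several questions remain. The sufficient and the necessary conditions do not classify every sub-Gamma law. The exponent in Theorem \ref{thm:mix}(a) is probably not optimal. Our algorithms work at a given parameter value, and we do not claim that $L$ can be maximized over $\alpha\in\R^n$ in polynomial time. Finally, the hardness results do not cover typical releases, or the null models without structural zeros.

\section{Appendix}

\subsection{Proofs in Section 2}

\begin{proof}[Proof of Lemma \ref{lem:ex}]
Parts (a) and (b) follow by taking second differences of $\log f$. For (c), convexity of $|x|^\theta$, and concavity and subadditivity of $x^{\theta/2}$, give
\[
2|k|^\theta\le|k+1|^\theta+|k-1|^\theta\le2(k^2+1)^{\theta/2}\le2|k|^\theta+2.
\]
For (d), let $\xi$ be the difference of the numbers of unit jumps, and put $w=\Lambda a_1$. Its mass function is $e^{-2w}I_{|k|}$, where $I_k=\sum_{j\ge0}w^{2j+k}/\{j!(j+k)!\}$. It is log-concave, being a convolution of log-concave sequences. The sequence
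\[
k!\,w^{-k}I_k=\sum_{j\ge0}\frac{w^{2j}}{j!\,(k+1)\cdots(k+j)}
\]
is a sum of log-convex sequences and so is log-convex. Hence $I_k^2/(I_{k-1}I_{k+1})\le(k+1)/k\le2$ for $k\ge1$. At $k=0$ the relevant ratio is $(I_0/I_1)^2$. The series gives $I_0=I_2+I_1/w$, while $I_2\le I_1$ by symmetry and log-concavity. Thus $I_0/I_1\le1+1/w$.
\end{proof}

\subsection{Proofs in Section 3}

\subsubsection{Preliminaries}

Consider finitely many bits $c$, each with odds $\lambda_c>0$ and a vector $b_c\in\Z^n$ satisfying $\|b_c\|_1\le2$. Let $F_1,\dots,F_n$ be $R$-regular on $\Z$. For a set $U$ of bits and an offset $s\in\Z^n$, define a law on $\{0,1\}^U$ by
\[
\mu_{U,s}(x)\propto\prod_{c\in U}\lambda_c^{x_c}\prod_{i=1}^nF_i(s_i+D_i(x)),\qquad D(x)=\sum_{c\in U}x_cb_c.
\]
Conditioning on $x_c=j$ gives $\mu_{U\setminus c,\,s+jb_c}$. Call $s$ and $s'$ adjacent if $\|s-s'\|_1\le1$. For a law $\mu$, put
\[
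\cE_c^\mu(g)=\E_\mu\var_\mu(g\mid x_{-c}),
\]
where $x_{-c}$ denotes all bits other than $c$.

The first lemma adapts the coupling of \citet{CG} to vectors with signs and with entries $\pm2$.

\begin{lemma}\label{lem:couple}
Let $s,s'$ be adjacent. One can generate $X\sim\mu_{U,s}$ and $X'\sim\mu_{U,s'}$ by revealing one bit of both at each step, so that:
\begin{enumerate}
\item[(i)] the next bit to be revealed is determined by the history;
\item[(ii)] given the history, the unrevealed parts have laws $\mu_{V,t}$ and $\mu_{V,t'}$, where $V$ is the unrevealed set and $t,t'$ are the offsets updated by the revealed values;
\item[(iii)] $t$ and $t'$ are adjacent at every stage, including the last.
\end{enumerate}
\end{lemma}

\begin{proof}
At each step we choose $c\in V$ by a fixed rule and draw $(X_c,X'_c)$ from the monotone coupling of its marginals under $\mu=\mu_{V,t}$ and $\mu'=\mu_{V,t'}$. Then (i) holds, and (ii) follows by induction on $|V|$. It remains to choose $c$ so that (iii) is preserved.

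If $\mu=\mu'$, any $c$ will do, because the two values agree. Otherwise, by symmetry, assume $t'=t+\one_v$. With $D$ summed over $V$,
\[
\frac{\mu'(x)}{\mu(x)}\propto\frac{F_v(t_v+D_v(x)+1)}{F_v(t_v+D_v(x))}.
\]
This ratio is nonconstant, so some $c\in V$ has $b_c(v)\ne0$. It is nonincreasing in $D_v$ by log-concavity, so $\mu D_v\ge\mu'D_v$. We can therefore choose $c$ with
\[
b_c(v)\ne0,\qquad b_c(v)\{\mu(x_c=1)-\mu'(x_c=1)\}\ge0.
\]
If $X_c=X'_c$, then $t'-t$ is unchanged. If not, $X_c-X'_c$ has the sign of $b_c(v)$. The new difference is then $\one_v-\operatorname{sgn}(b_c(v))b_c$, whose $\ell_1$-norm is $\|b_c\|_1-1\le1$.
\end{proof}

\begin{lemma}\label{lem:chi}
If $s,s'$ are adjacent, then $\sum_x\mu_{U,s'}(x)^2/\mu_{U,s}(x)\le R^2$.
\end{lemma}

\begin{proof}
Assume $s'=s+\varsigma\one_v$ with $\varsigma=\pm1$, and put $\rho(k)=F_v(s_v+k+\varsigma)/F_v(s_v+k)$. Regularity gives $\rho(k\pm1)\le R\rho(k)$. With $X,X'$ as in Lemma \ref{lem:couple}, the sum equals
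\[
\E\rho(D_v(X'))\big/\E\rho(D_v(X)).
\]
The final offsets $s+D(X)$ and $s'+D(X')$ are adjacent. Hence $|D_v(X')-D_v(X)|\le2$, and the ratio is at most $R^2$.
\end{proof}

\begin{lemma}\label{lem:transport}
Let $s,s'$ be adjacent, $\mu=\mu_{U,s}$ and $\mu'=\mu_{U,s'}$. For every function $g$,
\[
|\mu g-\mu'g|\le\sqrt2\,R\sum_{c\in U}\cE_c^\mu(g)^{1/2}.
\]
\end{lemma}

\begin{proof}
Run the coupling of Lemma \ref{lem:couple}. Let $H_c^-$ agree with $X$ on the bits revealed before $c$, and with $X'$ on all other bits. Let $H_c^+$ be the same configuration, except that it agrees with $X$ at $c$. Summing in the order of revelation gives
\begin{equation}\label{eq:tel}
g(X)-g(X')=\sum_{c\in U}\{g(H_c^+)-g(H_c^-)\}.
\end{equation}

Let $h_c^\pm$ be the density of the law of $H_c^\pm$ with respect to $\mu$. We claim that $\mu((h_c^\pm)^2)\le R^2$. Let $\mathcal H$ be the history just before $c$ is revealed; this is a stopping time by (i). Given $\mathcal H$, the configurations $H_c^-$ and $X$ agree on the revealed bits, and their other bits have laws $\mu_{V,t'}$ and $\mu_{V,t}$. By (iii) and Lemma \ref{lem:chi}, the density of the law of $(\mathcal H,H_c^-)$ with respect to that of $(\mathcal H,X)$ has second moment at most $R^2$. Its conditional expectation given $X$ is $h_c^-(X)$, so Jensen's inequality proves the claim for $h_c^-$. For $h_c^+$, use the history just after $c$ is revealed.

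Both densities are nonnegative, so $\mu((h_c^+-h_c^-)^2)\le2R^2$. Since $H_c^+$ and $H_c^-$ agree off $c$, we also have $\E_\mu(h_c^+-h_c^-\mid x_{-c})=0$. Therefore
\[
|\E g(H_c^+)-\E g(H_c^-)|=\big|\mu\big((h_c^+-h_c^-)\{g-\E_\mu(g\mid x_{-c})\}\big)\big|\le\sqrt2\,R\,\cE_c^\mu(g)^{1/2}.
\]
Take expectations in \eqref{eq:tel}.
\end{proof}

\begin{proposition}\label{prop:poincare}
Let $\mu=\mu_{U,s}$, and let $g$ depend only on $m$ of the bits, labelled $1,\dots,m$. Then, whatever the size of $U$,
\[
\var_\mu g\le3R^2m^2\sum_{c=1}^m\cE_c^\mu(g).
\]
\end{proposition}

\begin{proof}
Fix $k\le m$, and let $\nu$ be $\mu$ conditioned on values of $x_1,\dots,x_{k-1}$. For $j=0,1$, put $w_j=\nu(x_k=j)$. Let $\nu_j$ be the law of the remaining bits given $x_k=j$, and let $g_j$ be the corresponding restriction of $g$. The offsets of $\nu_0$ and $\nu_1$ differ by $b_k$, so some offset is adjacent to both. Let $\nu_*$ be the law with that offset. Then
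\begin{equation}\label{eq:three}
\nu_1g_1-\nu_0g_0=(\nu_1g_1-\nu_*g_1)+\nu_*(g_1-g_0)+(\nu_*g_0-\nu_0g_0).
\end{equation}

Each $g_j$ depends on at most $m-k$ bits. Lemma \ref{lem:transport} and the Cauchy--Schwarz inequality give
\[
w_0w_1\sum_{j=0,1}(\nu_jg_j-\nu_*g_j)^2\le2R^2(m-k)\sum_{j=0,1}w_j\sum_{c=k+1}^m\cE_c^{\nu_j}(g_j)=2R^2(m-k)\sum_{c=k+1}^m\cE_c^\nu(g).
\]
For the middle term of \eqref{eq:three}, note that
\[
\cE_k^\nu(g)=\sum_y\kappa(y)\{g_1(y)-g_0(y)\}^2,\qquad\frac1{\kappa(y)}=\frac1{w_0\nu_0(y)}+\frac1{w_1\nu_1(y)}.
\]
By Lemma \ref{lem:chi}, $w_0w_1\sum_y\nu_*(y)^2/\kappa(y)\le(w_1+w_0)R^2=R^2$. Hence Cauchy--Schwarz gives $w_0w_1\{\nu_*(g_1-g_0)\}^2\le R^2\cE_k^\nu(g)$. Altogether,
\[
w_0w_1(\nu_1g_1-\nu_0g_0)^2\le3R^2\{2(m-k)+1\}\sum_{c=k}^m\cE_c^\nu(g).
\]
The left side is the conditional variance of the $k$th increment of the martingale $\E_\mu(g\mid x_1,\dots,x_k)$. Average over $x_1,\dots,x_{k-1}$, which turns $\cE_c^\nu$ into $\cE_c^\mu$, and use $\sum_{k\le m}\{2(m-k)+1\}=m^2$.
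\end{proof}

\subsubsection{Proof of Theorem \ref{thm:mix}}

Write $\pi=\pi_z$. The Dirichlet form of the Gibbs sampler is $m^{-1}\sum_c\cE_c^\pi(g)$, where $c$ ranges over the random pairs.

(a) Let $\varphi_i$ be the mass function or density of $\xi_i$, and put $F_i(k)=\varphi_i(z_i-k)$. Give the pair $c=ij$ the odds $p_{ij}/(1-p_{ij})$ and the vector $\one_i+\one_j$. Edges of probability one enter the offset. Replace each $N_i$ and $N_i'$ of positive mean by a binomial variable with $K$ trials and the same mean. Each trial is a further bit, with vector $2\one_i$ or $-2\one_i$, respectively.

The edge marginal $\pi^{(K)}$ of the resulting law $\mu$ is \eqref{eq:lik} for the modified noise. Let $g$ depend only on the edges. Conditioning on fewer variables increases the expected conditional variance, so $\cE_c^\mu(g)\le\cE_c^{\pi^{(K)}}(g)$. Proposition \ref{prop:poincare} yields
\[
\var_{\pi^{(K)}}g\le3R^2m^2\sum_c\cE_c^{\pi^{(K)}}(g).
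\]
As $K\to\infty$, the binomial laws converge in total variation to the Poisson laws. Since $\varphi_i$ is bounded, $\pi^{(K)}\to\pi$ on the finite set of graphs. The inequality passes to the limit and proves (a).

(b) The upper bound follows by taking $g$ to be a single edge indicator. For the lower bound we use the Bochner method of \citet{BCDP}. Let $q_c=1-p_c$, and let $r_c$ be the conditional odds of $x_c=1$ under $\pi$, given $x_{-c}$. By \eqref{eq:dp},
\begin{equation}\label{eq:odds}
e^{-\epsilon}\le q_c(1+r_c)\le e^\epsilon.
\end{equation}
Let $\nabla_cg$ be the increment of $g$ when $x_c$ changes from $0$ to $1$. Put $\mathcal L_cg=r_c\nabla_cg$ on $\{x_c=0\}$ and $\mathcal L_cg=-\nabla_cg$ on $\{x_c=1\}$. Then $\mathcal L=\sum_cq_c\mathcal L_c$ is an irreducible generator, reversible for $\pi$, and
\begin{equation}\label{eq:dir}
-\pi(g\mathcal Lg)=\sum_c\pi\big((1-x_c)q_cr_c(\nabla_cg)^2\big)\le e^\epsilon\sum_c\cE_c^\pi(g).
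\end{equation}

For $c\ne c'$, consider a configuration $x$ with $x_c=x_{c'}=0$. The four configurations that agree with $x$ off $\{c,c'\}$ have probabilities $\pi(x)$ times $1,r_c,r_{c'},\kappa r_cr_{c'}$, for some $\kappa>0$. Adding the four terms shows that their contribution to $\pi(\mathcal L_cg\,\mathcal L_{c'}g)$ is
\[
\pi(x)r_cr_{c'}\{(1-\kappa)\nabla_cg\,\nabla_{c'}g+\kappa(\nabla_c\nabla_{c'}g)^2\},
\]
evaluated at $x$. Disjoint pairs have $\kappa=1$. If the pairs share the vertex $i$, then, with $F_i(k)=f_i(z_i-k)$,
\[
1-\kappa=\zeta_i:=1-\frac{F_i(d_i)F_i(d_i+2)}{F_i(d_i+1)^2}\in[0,1-e^{-\epsilon}].
\]
The diagonal terms are $\pi((\mathcal L_cg)^2)=\pi((1-x_c)r_c(1+r_c)(\nabla_cg)^2)$. Discarding the second differences and completing squares, we obtain
\begin{align*}
\pi((\mathcal Lg)^2)\ge{}&\sum_i\pi\Big(\zeta_i\Big\{\sum_{c\ni i}(1-x_c)q_cr_c\nabla_cg\Big\}^2\Big)\\
&+\sum_{c=ij}\pi\big((1-x_c)q_c^2r_c\{1+(1-\zeta_i-\zeta_j)r_c\}(\nabla_cg)^2\big).
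\end{align*}
The first sum is nonnegative, and $1-\zeta_i-\zeta_j\ge\vartheta:=2e^{-\epsilon}-1\in(0,1]$. By \eqref{eq:odds}, $\pi((\mathcal Lg)^2)\ge-\vartheta e^{-\epsilon}\pi(g\mathcal Lg)$. Every nonzero eigenvalue of $-\mathcal L$ is therefore at least $\vartheta e^{-\epsilon}$. With \eqref{eq:dir}, this gives $\gap\ge\vartheta e^{-2\epsilon}/m$. \qed

\subsubsection{Proof of Theorem \ref{thm:fpras}}

A mode $a^0$ has $\pr(a^0)\ge2^{-m}$, so $\pi_z(a^0)\ge2^{-m}e^{-T}$. The Gibbs kernel is an average of orthogonal projections and has no negative eigenvalue. After $t$ steps the total variation distance is thus at most $\pi_z(a^0)^{-1/2}e^{-t\gap}$. This proves (a).

For (b), we use the reduction of \citet{JVV}. Fix the $m$ indicators one at a time. Conditioning on an indicator amounts to setting its probability to $0$ or $1$, so (a) applies at every stage. At each stage, draw $O(m^2\delta^{-2}\log(m+1))$ independent samples, each with error at most $\delta/(20m)$. Fix the next indicator at its more frequent value and record that frequency.

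By Hoeffding's inequality, with probability at least $3/4$ every recorded frequency is within $\delta/(10m)$ of the corresponding conditional probability. The recorded frequencies are at least $1/2$. Their product therefore approximates $\pi_z(a)$ within a factor $e^\delta$, where $a$ is the final graph. The second identity in \eqref{eq:lik} now gives $L(z)$ within the same factor. \qed

\subsubsection{Proof of Theorem \ref{thm:hard}}

We use the following result of \citet{BK}. There is $\gamma>0$ such that it is NP-hard to approximate the maximum cut $\mc(K)$ of a $3$-regular multigraph $K$ on $h$ vertices within an additive error $\gamma h$.

We shall replace the vertices and edges of $K$ by fixed finite graphs, with fixed odds and releases, and give all other pairs probability zero. It suffices to arrange that
\begin{equation}\label{eq:goal}
|\log L-c_0h-J\mc(K)|\le\gamma Jh/4,
\end{equation}
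where $c_0$ and $J>0$ do not depend on $K$. Indeed, $n$ is a fixed multiple of $h$. The finitely many odds and constants can be replaced by rationals at an additional error of at most $\gamma Jh/4$. An approximation of $\log L$ within $\gamma Jh/4$ then determines $\mc(K)$ within $\gamma h$.

Up to the factor $\prod_c(1+\lambda_c)$, the likelihood is $\sum_x\prod_c\lambda_c^{x_c}\prod_vf(z_v-d_v(x))$, where $\lambda_c$ are the odds. The following operations affect only $c_0$.
\begin{enumerate}
\item[(O1)] At a vertex we may use $f(k)e^{tk}$ in place of $f(k)$. This is achieved by multiplying the odds of its edges by $e^{-t}$.
\item[(O2)] We may attach to a vertex a \emph{free edge} of any odds $\lambda$, whose other end carries no weight. This is achieved by a leaf with release $0$, joined with odds $\lambda f(0)/f(-1)$.
\item[(O3)] We may use $f(-k)$ in place of $f(k)$ at all vertices. This is achieved by complementing all allowed edges, and replacing $z_v$ by the number of allowed edges at $v$ minus $z_v$.
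\end{enumerate}
The interval in the theorem contains one of its endpoints. By (O3), (O1) and normalization, we may assume that
\begin{equation}\label{eq:heavy}
\sum_kf(k)=1,\qquad\sum_{k\ge1}f(k)e^{tk}=\infty\quad\text{for every }t>0.
\end{equation}

Put $\beta_N(j)=\binom{2N}{N+j}/\binom{2N}N$ and $u=1/(N+1/2)$. For $|j|\le N$, $\beta_N(j)$ is the product of $(1-x_l)/(1+x_l)$ over $1\le l\le|j|$, where $x_l=(l-1/2)u$. Now $\log\{(1+x)/(1-x)\}$ is at least $2x$ on $[0,1)$ and at most $2x+x^3$ on $[0,1/2]$. Hence
\begin{equation}\label{eq:binom}
\beta_N(j)\le e^{-uj^2}\quad(j\in\Z),\qquad\beta_N(j)\ge e^{-uj^2-u^3j^4}\quad(|j|\le N/2).
\end{equation}

The next lemma shows that a vertex with $2N$ free edges can have weight close to $e^{\tau|y|}$, where $y$ is the centered number of its other edges. Such a vertex acts as a spin with two states.

\begin{lemma}\label{lem:wells}
Let $f>0$ satisfy \eqref{eq:heavy}, and let $0<\eta\le1/10$. There are integers $N,k_1$ and reals $t,c_1,\tau$, with $0<\tau\le\eta$ and $N\tau^2\ge1/\eta$, such that
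\[
G(y)=\sum_kf(k)e^{tk}\beta_N(k-k_1+y)
\]
satisfies, for all integers $|y|\le N/4$,
\[
\big|\log G(y)-c_1-\tau|y|\big|\le C_1(y^2/N+\eta N\tau^2).
\]
Here $C_1\ge1$ is an absolute constant.
\end{lemma}

\begin{proof}
\emph{Step 1: a family of tilted laws.} For $B>0$, let $A=A(B)$ be the number for which
\[
\nu_B(k)=f(k)\exp(Ak-Bk^{3/2}),\qquad k\ge1,
\]
is a probability mass function. The function $A$ is smooth. It is positive because $f_-:=\sum_{k\le0}f(k)>0$, and it tends to zero as $B\to0$ by \eqref{eq:heavy}. Write $\E_B$ for expectation under $\nu_B$, and put $X=Bk^{3/2}$. We claim that
\begin{equation}\label{eq:unb}
\limsup_{B\to0}\E_BX^{4/3}=\infty.
\end{equation}
Otherwise $\E_Bk^2\le CB^{-4/3}$ for all small $B$. We have $f_-=\E_B(1-e^{X-Ak})\le A\,\E_Bk$. Implicit differentiation and Cauchy--Schwarz give
\[
A'(B)=\frac{\E_Bk^{3/2}}{\E_Bk}\le\Big(\frac{\E_Bk^2}{\E_Bk}\Big)^{1/2}\le(C/f_-)^{1/2}A^{1/2}B^{-2/3}.
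\]
Integration from zero yields $A\le C'B^{2/3}$. Then $Ak-Bk^{3/2}\le C'X^{2/3}-X$ is bounded above, and it tends to zero for each $k$. Dominated convergence gives $1=\sum_{k\ge1}f(k)$, a contradiction. This proves \eqref{eq:unb}.

\emph{Step 2: choice of scale.} Consider the windows $\{\ell\le X<(1+\eta)\ell\}$, where $\ell$ is a power of $1+\eta$. If all windows with $\ell\ge\ell_0$ had mass at most $\ell^{-2}$, then $\E_BX^{4/3}$ would be bounded in terms of $\eta$ and $\ell_0$. So for any $\ell_0$ there are arbitrarily small $B$ for which some window $W$, with $\ell\ge\ell_0$, has $\nu_B(W)>\ell^{-2}$. We take $\ell_0$ large and then $B$ small, in terms of $f$ and $\eta$.

Put $k_*=(\ell/B)^{2/3}$, so that $W\subset[k_*,(1+\eta)k_*]$. Since $f(W)\le1$, some $k\in W$ has $Ak-X\ge-2\log\ell$. Hence $A\ge0.9\,\ell/k_*=0.9B\sqrt{k_*}$. Define
\[
N=\lfloor2\sqrt{k_*}/B\rfloor,\qquad u=\frac1{N+1/2},\qquad k_0=\Big(\frac B{2u}\Big)^2,\qquad\tau=uk_0=\frac{B\sqrt{k_0}}2.
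\]
As $B\to0$, we have $N\to\infty$ and $k_0/k_*\to1$, uniformly in $\ell\ge\ell_0$. We may therefore assume that
\[
\tau\le A\le\eta,\qquad\frac1\eta\le\frac\ell3\le N\tau^2\le uk_0^2\le\ell,\qquad|k-k_0|\le2\eta k_0\quad(k\in W).
\]

\emph{Step 3: two wells.} Put $\omega(k)=f(k)\exp\{(A-\tau)k-uk^2\}$. Then
\[
\omega(k)=\nu_B(k)\exp\{-uk(\sqrt k-\sqrt{k_0})^2\}\quad(k\ge1),\qquad\omega(k)\le f(k)e^{-uk^2}\quad(k\le0).
\]
Let $\Delta(k)$ be the distance from $k$ to $[0,k_0]$. For $k\ge k_0$ we have $k(\sqrt k-\sqrt{k_0})^2\ge(k-k_0)^2/4$, and for $k\ge1$ we have $k(\sqrt k-\sqrt{k_0})^2\le(k-k_0)^2$. Consequently
\begin{equation}\label{eq:omega}
\sum_k\omega(k)e^{u\Delta(k)^2/4}\le2,\qquad\omega(0)=f(0)\ge e^{-\eta\ell},\qquad\omega(W)\ge\ell^{-2}e^{-4\eta^2\ell}\ge e^{-\eta\ell}.
\end{equation}

Set $t=A-2\tau$, $k_1=\lfloor k_0/2\rfloor$ and $c_1=-uk_0^2/4$. With $y'=y+k_0/2-k_1$ and $j=k-k_1+y$, expansion of the square gives
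\begin{equation}\label{eq:expand}
f(k)e^{tk-uj^2}=e^{c_1}\omega(k)\exp\{(\tau-2uk)y'-uy'^2\}.
\end{equation}
We have $|\tau-2uk|\le\tau+2u\Delta(k)$ and $2u\Delta|y'|\le u\Delta^2/4+4uy'^2$. By \eqref{eq:binom} and \eqref{eq:omega},
\[
G(y)\le2\exp(c_1+\tau|y'|+3uy'^2).
\]

For the lower bound, keep only $k=0$ if $y'\ge0$, and only $k\in W$ if $y'<0$. For these terms,
\[
(\tau-2uk)y'\ge(1-4\eta)\tau|y'|\ge\tau|y'|-2uy'^2-2\eta^2\ell.
\]
They also satisfy $|j|\le k_0+|y'|\le N/2$, and hence $u^3j^4\le8(\tau^2\ell+uy'^2)$. Equations \eqref{eq:binom}, \eqref{eq:omega} and \eqref{eq:expand} give
\[
G(y)\ge\exp(c_1+\tau|y'|-11uy'^2-2\eta\ell).
\]
The lemma follows, since $|y'-y|\le1$, $\ell\le3N\tau^2$ and $\eta N\tau^2\ge1$.
\end{proof}

\emph{The construction.} Let $z_0-1$ be the largest maximizer of $f$, so that $f(z_0-1)^2>f(z_0)f(z_0-2)$. Consider a path of two edges, each with odds $\{f(z_0)/f(z_0-2)\}^{1/2}$, whose midpoint has release $z_0$. Encode its edges by $\sigma,\sigma'\in\{\pm1\}$. The weight of the path, including the midpoint, is proportional to
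\begin{equation}\label{eq:path}
(1-\varrho\sigma\sigma')/4,
\end{equation}
where $\varrho\in(0,1)$ depends only on $f$.

Let $0<\delta\le1/(12C_1)$, to be fixed below. Apply Lemma \ref{lem:wells} with $\eta=\delta^2$, and choose an even integer $M\in[\delta N/2,\delta N]$. Replace each edge of $K$ by $M$ such paths with distinct midpoints. Give each vertex $v$ of $K$ the weight $f(k)e^{tk}$, the release $N+3M/2+k_1$, and $2N$ free edges of odds one. The resulting graph is simple.

Let $Y_v$ be half the sum of the $3M$ path signs at $v$. It is an integer, and $|Y_v|\le N/4$. Summing over the free edges gives
\[
L=e^{c_2h}\,\E\prod_vG(Y_v),
\]
where the paths are independent with law \eqref{eq:path}, and $c_2$ does not depend on $K$.

\emph{Comparison with the maximum cut.} For $s\in\{\pm1\}^h$, put $\Phi(s)=\E\exp(\tau\sum_vs_vY_v)$. A path between $v$ and $w$ contributes the factor $\cosh^2(\tau/2)\{1-\varrho s_vs_w\tanh^2(\tau/2)\}$. Hence, with $c_3$ independent of $K$ and $s$,
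\[
\Phi(s)=e^{c_3h+J\operatorname{cut}(s)},\qquad J=M\log\frac{1+\varrho\tanh^2(\tau/2)}{1-\varrho\tanh^2(\tau/2)}\ge\frac{\varrho\delta N\tau^2}8.
\]

Let $\E_s$ denote expectation after tilting by $\exp(\tau\sum_vs_vY_v)$, and put $\Xi=C_1\sum_vY_v^2/N$. Under the tilt the paths stay independent, and every sign has mean at most $2\tau$ in absolute value. Let $S$ be half the sum of the $M$ signs at one end of one edge of $K$. Then $|\E_sS|\le M\tau$, and $S-\E_sS$ is sub-Gaussian with variance proxy $M/4$. The latter implies $\E_s\exp\{a(S-\E_sS)^2\}\le\sqrt2$ for $0\le a\le1/M$. Therefore
\[
\E_s\exp(6C_1S^2/N)\le\sqrt2\exp(12C_1\delta^2N\tau^2).
\]
Each $Y_v$ is a sum of three such variables, so $Y_v^2$ is at most three times the sum of their squares. Use independence between edges of $K$, and Cauchy--Schwarz for the two ends of each edge. Since $\delta^2N\tau^2\ge1$, we get
\[
0\le-\log\E_se^{-\Xi}\le\log\E_se^{\Xi}=O(h\delta^2N\tau^2),
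\]
with an absolute constant.

By Lemma \ref{lem:wells}, up to factors $\exp(c_1h\pm C_1h\delta^2N\tau^2)$, the quantity $\E\prod_vG(Y_v)$ lies between $\max_s\Phi(s)\E_se^{-\Xi}$ and $\sum_s\Phi(s)\E_se^{\Xi}$. Thus
\[
\log L=(c_1+c_2+c_3)h+J\mc(K)+O(h\delta^2N\tau^2).
\]
The error is $O(\delta Jh/\varrho)$, and $\varrho$ does not depend on $\delta$. A sufficiently small $\delta$ gives \eqref{eq:goal}. \qed

\subsubsection{Proof of Theorem \ref{thm:cp}}

The case $r\le2$ is Lemma \ref{lem:ex}(d). Let $r\ge3$ and $\Lambda\to0$. The implied constants below depend only on $(a_1,\dots,a_r)$. The mass function $f$ is positive because $a_1>0$, and
\[
f(0)\asymp1,\qquad f(r)\asymp\Lambda,\qquad f(k)=O(\Lambda)\quad(k\ne0).
\]
Put $w=\Lambda^{1/r}$. Replace each edge of $K$ by a path of two edges, both with odds one.

Give each vertex of $K$ the release $r$, the weight $f(k)w^{-k}$, and $r-3$ free edges of odds one. This weight is $\asymp1$ for $k\in\{0,r\}$ and is $O(w)$ for $0<k<r$. After summing over its free edges, the vertex therefore has weight $\asymp1$ if its three path edges agree, and weight $O(w)$ otherwise.

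Give each midpoint the release $2$ and two free edges, with odds $w$ and $1/w$. If $j$ of its path edges are present, its weight is proportional to
\[
wf(2-j)+(1+w^2)f(1-j)+wf(-j).
\]
This is $\asymp1$ if its two path edges disagree, and $\asymp w$ if they agree.

Call a vertex of $K$ defective if its path edges do not all agree, and a midpoint defective if its path edges agree. Changing the minority edge at a defective vertex removes that defect and creates at most one new defect, at a midpoint. The least number of defects is thus attained with no defective vertex of $K$, and it equals $3h/2-\mc(K)$. There are $2^{3h}$ configurations of the path edges, so
\[
\log L=c_0h+\mc(K)\log(1/w)+O(h),
\]
where $c_0$ may depend on $\Lambda$ but the constant in $O(h)$ does not. For all small $\Lambda$, this is \eqref{eq:goal} with $J=\log(1/w)$. \qed

\end{document}
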